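# Asymptotic Stability of Passive Polynomial Quantum Systems Is Undecidable for Three Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emzir, Petersen and Woolley test the stability of invariant density operators through an inequality for the generator of a Lyapunov operator. We show that this test cannot be turned into an algorithm, even when the Lyapunov operator is given. We consider bosonic systems whose polynomial Hamiltonian conserves the photon number $N$ and whose polynomial couplings remove one photon. We construct a computable family of such systems with three modes, integer coefficients and a fixed, large degree. Each member either has an undamped oscillation, or satisfies $\mathcal L(V)\le-2V$ for $V=N/(N+1)$ and is globally exponentially stable. No algorithm tells which case occurs. With a single linear loss channel, asymptotic stability remains undecidable for four modes, and also for quartic Hamiltonians on a larger fixed number of modes.

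## I. INTRODUCTION

A Lyapunov argument has two steps: finding a candidate, and verifying that it decreases. For finite-dimensional open quantum systems, stability can be settled by linear algebra [2], [3]. Oscillators have infinitely many levels, and Lyapunov operators were developed to treat them without solving the master equation [1], [4].

The criterion of [1] uses an operator $V$ with nondecreasing spectrum that is minimized on the invariant states. It associates Lyapunov stability with $\mathcal L(V)\le0$, asymptotic stability with strict negativity away from the invariant states, and exponential stability with $\mathcal L(V)\le-\gamma V$ when $\min V=0$. Both examples in [1] are oscillators with polynomial couplings, and the inequalities are checked by commutator algebra; see also [5]. We ask how far such verification can be extended.

For classical polynomial vector fields, stability has recently been proved undecidable [6], [7]. However, once the energy $|z|^2$ is known to be nonincreasing, global asymptotic stability can be decided by LaSalle's principle and quantifier elimination [8].

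The closest quantum result is due to Kuo, Motamedi, Hafezi and Mehraban [9]. They show that existence of a fixed point is undecidable for bosonic dissipation of degree at least five. Their reduction is from Diophantine equations, as in earlier work on bosonic Hamiltonians [10], [11] and on polynomial solutions of linear partial differential equations [12]. The usual form of this reduction spends one mode on each unknown, and the smallest number of unknowns we know to give undecidability is nine [13]. Undecidability results for spin lattices [14], [15] concern an unbounded number of sites.

We prove that three modes suffice. This holds in a class where the vacuum is always invariant and the energy never increases, so the classical counterpart is decidable. It holds even under the promise that every stable instance has a prescribed Lyapunov operator and decay rate. We also prove undecidability for one linear loss channel and two-body interactions, the lowest nonlinear degree in this class.

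The three-mode proof uses no Diophantine equations. It draws the run of a counter machine as line segments in the plane, with the instructions distinguished by their slopes. We borrow the arithmetic coding of counters from [16], [17], history states from [18], and the description of line sums by binomial factors from discrete tomography [19]. Our couplings are unbounded, as in the examples of [1], so we prove the stability implications that we need directly.

### A. Notation

The annihilation operators are $a_j$, with $N_j=a_j^\dagger a_j$ and $N=\sum_jN_j$. The finite-dimensional space of $n$-photon vectors is $\mathscr H_n$, and $\rho_*=|0\rangle\langle0|$ is the vacuum. A mode is *empty* in a vector if its annihilation operator kills that vector. The trace norm is $\|\cdot\|_1$. The sum of the moduli of the coefficients of a finite sum of monomials is $\|\cdot\|_{\ell^1}$.

## II. PRELIMINARIES

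### A. Passive Polynomial Quantum Systems

A system with Hamiltonian $\mathbb H$, couplings $\mathbb L=(L_1,\dots,L_k)^\top$ and vacuum inputs has the generator

$$\mathcal L(V)=i[\mathbb H,V]+\sum_lL_l^\dagger VL_l-\tfrac12\{\mathbb L^\dagger\mathbb L,V\}.$$

**Definition 1.** The system is *passive* if $\mathbb H=\mathbb H^\dagger$ and the $L_l$ are polynomials in the $a_j,a_j^\dagger$ with integer coefficients, and

$$[N,\mathbb H]=0,\qquad[N,L_l]=-L_l.$$

A *dark vector* is an eigenvector of $\mathbb H$ in some $\mathscr H_n$, $n\ge1$, that is annihilated by every $L_l$.

From now on, $V=N/(N+1)$. This operator is bounded, has increasing eigenvalues, and is minimized only at $\rho_*$. For a passive system, $\mathcal L(V)$ commutes with $N$, vanishes on the vacuum, and satisfies

$$\mathcal L(V)=-\frac{\mathbb L^\dagger\mathbb L}{n(n+1)}\le0\quad\text{on }\mathscr H_n,\ n\ge1.\tag{1}$$

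### B. Counter Machines

A two-counter machine has finitely many states and two counters with values in $\mathbb Z_{\ge0}$. Each nonhalting state either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

By Minsky's theorem [16], there is such a machine, with nonhalting initial state $\sigma_0$, for which

$$\mathsf{Halt}=\{\mu\ge0:\text{the machine halts from the counters }(\mu,0)\}$$

is $\Sigma_1$-complete. In particular, its complement is not recursively enumerable. We fix this machine.

Encode the counters $(x,y)$ by $m=2^x3^y5^z$, and increase $z$ at every step. If $p\in\{2,3\}$ is the prime of the counter in use, an increment is $k\mapsto5pk$. A test consists of $pk\mapsto5k$ and $pk+b\mapsto5pk+5b$ for $0<b<p$. We obtain rules

$$(\sigma_r,\ q_rk+b_r)\longmapsto(\sigma'_r,\ q'_rk+b'_r),\qquad r=1,\dots,R,\tag{2}$$

with $q_r\in\{1,2,3\}$ and $q_r'\in\{5,10,15\}$. For every nonhalting $\sigma$ and every integer $m\ge1$, exactly one rule applies to $(\sigma,m)$, and it strictly increases $m$.

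## III. PASSIVE SEMIGROUPS AND THEIR CONVERGENCE

For a passive system, the space of vectors with at most $n$ photons is invariant under $\mathbb H$, $L_l$ and $\mathbb L^\dagger\mathbb L$. The master equation therefore defines consistent quantum channels on these finite-dimensional spaces. By density, they extend to a semigroup $\mathcal S_t$ of trace-norm contractions. We write $\rho_t=\mathcal S_t(\rho)$.

**Definition 2** ([1]). Let $\mathscr C$ be a nonempty set of invariant density operators, and let $d(\cdot,\mathscr C)$ be the trace-norm distance to it.

1. The set is *Lyapunov stable* if $\sup_td(\rho_t,\mathscr C)\to0$ as $d(\rho,\mathscr C)\to0$.
2. It is *locally asymptotically stable* if, in addition, $d(\rho_t,\mathscr C)\to0$ for all $\rho$ sufficiently close to $\mathscr C$. The stability is *global* if this holds for all $\rho$.
3. It is *globally exponentially stable* if there are $\beta,\gamma>0$ with $d(\rho_t,\mathscr C)\le\beta e^{-\gamma t}d(\rho,\mathscr C)$ for all $\rho$ and $t\ge0$.

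The next proposition is a form of the familiar dark-state criterion [2], [3].

**Proposition 1.** *Consider a passive system.*

1. *If there is no dark vector, $\{\rho_*\}$ is globally asymptotically stable.*
2. *If there is a dark vector, $\{\rho_*\}$ is not locally asymptotically stable.*
3. *If a dark vector and the vacuum have different eigenvalues of $\mathbb H$, there is a nonconstant periodic trajectory, and no set of invariant density operators is locally asymptotically stable.*

*Proof.* Lyapunov stability follows from contractivity. Let $\Lambda_n$ be the restriction of $-i\mathbb H-\frac12\mathbb L^\dagger\mathbb L$ to $\mathscr H_n$. For $n\ge1$, an eigenvector of $\Lambda_n$ with eigenvalue on the imaginary axis is dark. In the first case, these matrices are therefore Hurwitz.

The blocks of $\rho_t$ satisfy

$$\dot\rho_{nm}=\Lambda_n\rho_{nm}+\rho_{nm}\Lambda_m^\dagger+\sum_lL_l\rho_{n+1,m+1}L_l^\dagger.$$

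If $\rho$ has bounded photon number, this is a finite triangular system, and every block except $\rho_{00}$ tends to zero. Trace preservation gives $\rho_t\to\rho_*$. Density and contractivity extend this to all $\rho$.

If $\phi$ is a dark unit vector, $(1-\epsilon)\rho_*+\epsilon|\phi\rangle\langle\phi|$ is invariant for all $\epsilon\in[0,1]$. This proves the second part.

In the third case, the pure state $\tau$ with vector $(|0\rangle+\phi)/\sqrt2$ has a nonconstant periodic trajectory. So does $(1-\epsilon)\rho+\epsilon\tau$, for any invariant $\rho$ and $0<\epsilon\le1$. Such a trajectory cannot approach the closed set of invariant density operators. ∎

## IV. UNDECIDABILITY OF THE LYAPUNOV STABILITY CRITERION

Vectors in a photon-number sector of three modes are functions on a planar triangle. We must therefore encode both counters and the machine state in one scalar function of two variables.

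We work with finite sums $\psi=\sum\psi_{ij}X^iY^j$, where $i,j\in\frac12\mathbb Z$. Let $\theta_1$ and $\theta_2$ multiply $\psi_{ij}$ by $i$ and $j$, respectively. Let $\mathfrak A$ be the algebra over $\mathbb Q$ generated by $\theta_1,\theta_2$ and multiplication by $X,Y$. For a positive integer $K$, put

$$\Omega_n=\{(i,j)\in(\tfrac12\mathbb Z)^2:\ i\ge0,\ \ i+j\ge K,\ \ 4i+2j-2K\le n\}.$$

The basic object is $(X^{dk}-Y^{ek})/(X^d-Y^e)$. Its support is a segment joining a point near $(dk,0)$ to a point near $(0,ek)$. Two segments with the same $e$ will carry out one rule of (2).

**Lemma 1.** *There are constants $K,C,c$ and a finite list of operators $D_l\in\mathfrak A$, with coefficients affine in $2^\mu$, such that the following hold for every integer $\mu\ge0$.*

1. *If $\mu\in\mathsf{Halt}$, some nonzero $\psi$ supported in some $\Omega_n$ satisfies $D_l\psi=0$ for all $l$.*
2. *If $\mu\notin\mathsf{Halt}$, then for every $n\ge0$ and every $\psi$ supported in $\Omega_n$,*

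$$\|\psi\|_{\ell^1}\le C(n+1)^c\sum_l\|D_l\psi\|_{\ell^1}.\tag{3}$$

*Proof.* **The equations.** For each rule $r$, set

$$d_{2r-1}=q_r,\qquad d_{2r}=q_r',\qquad e_{2r-1}=e_{2r}=7^r.$$

Then $\gcd(d_s,e_s)=1$, and the $2R$ ratios $d_s/e_s$ are distinct. Define

$$P_s=X^{d_s}-Y^{e_s},\qquad P=\prod_{s=1}^{2R}P_s,\qquad W_s=(XY)^{sB}P/P_s,$$

where the integer $B$ exceeds the degree of $P$. Put $J=(2R+1)B$.

The exponents of $W_s$ lie in $[sB,(s+1)B)^2$. Its coefficient of $Y^{sB}$ is a monomial $X^{\alpha_s}$, and its coefficient of $X^{sB}$ is $-Y^{\beta_s}$, with $\alpha_s,\beta_s<J$.

Consider the horizontal and vertical strips

$$\Sigma=\{j\in\{0,\dots,J\}\},\qquad\Sigma'=\{i\in\{0,\dots,J\}\}.$$

We will take $K>2J$. If $\psi$ is supported in $\Omega_n$, then $f=P\psi$ is supported in $i+j\ge K$, where the strips are disjoint. Let the row $F_j(X)$ be the coefficient of $Y^j$ in $f$, and the column $F'_i(Y)$ the coefficient of $X^i$. Set

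$$U_s(X)=X^{-\alpha_s}F_{sB}(X),\qquad U_s'(Y)=Y^{-\beta_s}F'_{sB}(Y).$$

All exponents of $U_s$ and $U_s'$ are positive. Let $m_0=2^\mu5^z$, with $z$ fixed so that $5^z\ge3K+5$. We impose

$$f=0\quad\text{outside }\Sigma\cup\Sigma',\tag{4}$$

$$f|_\Sigma=\sum_sW_sU_s,\qquad f|_{\Sigma'}=-\sum_sW_sU_s',\tag{5}$$

$$U'_{2r-1}=U'_{2r}\quad\text{for every rule }r,\tag{6}$$

and, for every nonhalting state $\sigma$,

$$\sum_{r:\,\sigma_r=\sigma}X^{b_r}U_{2r-1}=\sum_{r:\,\sigma_r'=\sigma}X^{b_r'}U_{2r}.\tag{7}$$

For $\sigma=\sigma_0$, the coefficient of $X^{m_0}$ is exempt from (7).

**The operators.** Equation (4) is represented by

$$D_0=\Big[\prod_{h=0}^J(\theta_1-h)(\theta_2-h)\Big]P.$$

The bracket vanishes on the strips and has modulus at least $4^{-J-1}$ elsewhere.

After multiplication by $X^J$ or $Y^J$, equations (5)–(7) become finitely many row equations $\sum_{j=0}^JA_j(X)F_j(X)=0$ and analogous column equations. The $A_j$ are integer polynomials independent of $K$ and $\mu$. Let $\Delta$ bound their degrees, and fix $K=2J+\Delta+1$.

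Let $\lambda_0,\dots,\lambda_J$ be the Lagrange polynomials for the nodes $0,\dots,J$. Represent a row equation by

$$D=\Big[\prod_{h=0}^{J+\Delta}(\theta_1-h)\Big]\Big[\sum_{j=0}^JA_j(X)Y^{J-j}\lambda_j(\theta_2)\Big]P.\tag{8}$$

The second bracket maps $f|_{\Sigma'}$ to a sum supported on $i\in\{0,\dots,J+\Delta\}$, which the first bracket kills. It maps $f|_\Sigma$ to $Y^J\sum_jA_jF_j$. This is supported on $i\ge K-J=J+\Delta+1$, where the first bracket is at least one.

Column equations are represented symmetrically. For equation (7) at $\sigma_0$, multiply (8) on the left by $\theta_1-m_0-J$. This factor removes the exempt coefficient and has modulus at least $1/2$ off the line $i=m_0+J$. These operators form the list $D_l$.

**The halting case.** Run (2) from $(\sigma_0,m_0)$. Let $u_{2r-1}(t)=u_{2r}(t)$ be the sum of $t^k$ over the values of $k$ at which rule $r$ is used. Put

$$\psi=\sum_s(XY)^{sB}\,\frac{u_s(X^{d_s})-u_s(Y^{e_s})}{X^{d_s}-Y^{e_s}}.$$

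Every $k$ that occurs is at least $(m_0-2)/3\ge K+1$. Hence $\psi$ is a polynomial supported in some $\Omega_n$.

The rows and columns of $P\psi$ give $U_s=u_s(X^{d_s})$ and $U_s'=u_s(Y^{e_s})$. In particular, $\psi\ne0$ and (4)–(6) hold. Equation (7) says that each nonhalting configuration, except the initial one, is left as often as it is entered. Thus all $D_l\psi$ vanish.

**The nonhalting case.** Write $g\approx g'$ when $\|g-g'\|_{\ell^1}$ is bounded by the right side of (3), for some constants independent of $n,\mu,\psi$.

We will use division by binomials. Suppose that the exponents of $g$ have size $O(n+1)$ and that $Q$ is a fixed difference of two distinct monomials. Up to sign, each coefficient of $g$ is a partial sum of coefficients of $Qg$ along a line. Therefore

$$\|g\|_{\ell^1}\le O(n+1)\,\|Qg\|_{\ell^1}.\tag{9}$$

The operator $D_0$ shows that the part of $f$ outside the strips is $\approx0$. The brackets in (8) amplify this part by at most a polynomial in $n$. The lower bounds on the multipliers then show that (5)–(7) hold with $\approx$, with the same exemption. In particular,

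$$P\psi\approx\sum_sW_s(U_s-U_s').\tag{10}$$

Fix $s$ and substitute $X=t^{e_s}$, $Y=t^{d_s}$. This does not increase the $\ell^1$ norm. It annihilates $P$ and every $W_{s'}$ with $s'\ne s$. Since the slopes are distinct, it turns $W_s$ into a monomial times a product of nonzero binomials. By (9),

$$U_s(t^{e_s})\approx U_s'(t^{d_s}).\tag{11}$$

It now suffices to prove that all $U_s,U_s'$ are $\approx0$, since (10) and (9) then give $\psi\approx0$.

The operators preserve the four classes of exponents modulo $\mathbb Z^2$, so we may treat each class separately. In a nonintegral class, either all $U_s$ or all $U_s'$ vanish, and (11) finishes the argument.

In the integral class, let the coefficient of $t^k$ in $u_s$ be that of $X^{d_sk}$ in $U_s$. Coprimality, (11) and (6) give

$$U_s\approx u_s(X^{d_s}),\qquad U_s'\approx u_s(Y^{e_s}),\qquad u_{2r-1}\approx u_{2r}.\tag{12}$$

Define a function $w$ on nonhalting configurations by letting $w(\sigma_r,q_rk+b_r)$ be the coefficient of $t^k$ in $u_{2r-1}$. Its support has $O(n+1)$ elements. Let $T$ push functions forward along one step of (2), discarding halted configurations. Equations (7) and (12) give

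$$w-Tw=\xi\,\delta_{(\sigma_0,m_0)}+\eta,\qquad\eta\approx0,$$

for some scalar $\xi$.

Since every step increases $m$, we have $w=\sum_{h\ge0}T^h(w-Tw)$ pointwise. For the same reason, a run visits each configuration at most once. If $\mathcal O$ is the run from $(\sigma_0,m_0)$, it follows that

$$|w(x)-\xi\,\mathbf 1_{\mathcal O}(x)|\le\|\eta\|_{\ell^1}\quad\text{for every nonhalting configuration }x.$$

The run is infinite and $w$ has finite support, so $|\xi|\le\|\eta\|_{\ell^1}$. Thus $|w(x)|\le2\|\eta\|_{\ell^1}$ everywhere, and $w\approx0$. By (12), all $U_s,U_s'$ are $\approx0$. ∎

The usual identification of monomials with Fock states has factorial weights, which would destroy (3). Moving photons in pairs avoids them. This is why we allowed half-integer exponents.

**Lemma 2.** *There are polynomials $G_\mu\ge0$ in three modes, commuting with $N$, of bounded degree and with integer coefficients computable from $\mu$, such that:*

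1. *If $\mu\in\mathsf{Halt}$, then $G_\mu$ has a nonzero kernel in $\mathscr H_n$ for all large $n$.*
2. *If $\mu\notin\mathsf{Halt}$, then $G_\mu\ge N+1$.*

*Proof.* In one mode, put

$$Z=(N-\tfrac12)^{-1}a^{\dagger2},\qquad g_0=|0\rangle,\quad g_1=|1\rangle,\quad g_{m+2}=Zg_m.$$

Each $g_m$ is a multiple of $|m\rangle$, and

$$\frac{\|g_{m+2}\|^2}{\|g_m\|^2}=\frac{(m+1)(m+2)}{(m+3/2)^2}=1-\frac1{(2m+3)^2}.$$

Since $\sum_{m\ge0}(2m+3)^{-2}<1/4$, we have $3/4\le\|g_m\|^2\le1$.

Identify sums supported in $\Omega_n$ with $\mathscr H_n$ through the bijection

$$X^iY^j\longmapsto g_{2i}\otimes g_{2(i+j-K)}\otimes g_{n-4i-2j+2K}.$$

Under this identification, the Hilbert and $\ell^1$ norms differ by a factor $O(n+1)$.

Write $D_l=\sum p_{l\alpha\beta}(\theta_1,\theta_2)X^\alpha Y^\beta$, and choose an integer $h\ge2\alpha+\beta$ for all terms. The operator

$$\widehat D_l=\sum p_{l\alpha\beta}\Big(\frac{N_1}2,\ K+\frac{N_2-N_1}2\Big)Z_1^\alpha Z_2^{\alpha+\beta}Z_3^{h-2\alpha-\beta}$$

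maps $\mathscr H_n$ to $\mathscr H_{n+2h}$ and acts exactly as $D_l$. We have $Z^\alpha=\prod_{m<\alpha}(N-\frac12-2m)^{-1}a^{\dagger2\alpha}$. Hence, for a suitable fixed positive integer $\nu$,

$$E_l=\nu\prod_{j=1}^3\prod_{m=0}^{h-1}(2N_j-1-4m)\ \widehat D_l$$

is a polynomial with integer coefficients. The prefactor is diagonal with nonzero integer entries, so it preserves the kernel and does not decrease norms.

Set

$$G_\mu=C'(N+1)^{c'}\sum_lE_l^\dagger E_l.$$

Part 1 follows from Lemma 1 because the $\Omega_n$ increase with $n$. Part 2 follows from (3) and the comparison of norms, for sufficiently large integers $C',c'$ independent of $\mu$. ∎

We can now state the main result. The system is a three-mode version of the damped oscillator in [1, Example 1], centered at the vacuum, with the damping constant replaced by an operator.

**Theorem 1.** *Consider the passive three-mode system*

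$$\mathbb H=N,\qquad L_j=a_jG_\mu,\quad j=1,2,3.$$

1. *If $\mu\notin\mathsf{Halt}$, then $\mathcal L(V)\le-2V$, and every density operator satisfies*

$$\|\rho_t-\rho_*\|_1\le3e^{-t}\|\rho-\rho_*\|_1.\tag{13}$$

2. *If $\mu\in\mathsf{Halt}$, then $\operatorname{tr}(\mathcal L(V)\rho)=0$ for some $\rho\ne\rho_*$. The system has a nonconstant periodic trajectory, and no set of invariant density operators is locally asymptotically stable.*

*No algorithm distinguishes the two cases.*

*Proof.* We have $\mathbb L^\dagger\mathbb L=NG_\mu^2$. In the first case, (1) gives $\mathcal L(V)\le-(n+1)\le-2V$ on $\mathscr H_n$ for $n\ge1$. Thus $\operatorname{tr}(V\rho_t)\le e^{-2t}$, first for states of bounded photon number and then for all states by density.

Since $1-\rho_*\le2V$, the Fuchs–van de Graaf inequality [20] gives

$$\|\rho_t-\rho_*\|_1\le2\sqrt{1-\langle0|\rho_t|0\rangle}\le2\sqrt2\,e^{-t}.$$

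Write $\rho-\rho_*=\frac12\|\rho-\rho_*\|_1(\tau_+-\tau_-)$ with density operators $\tau_\pm$. Applying the last estimate to both proves (13).

In the second case, a nonzero vector of $\ker G_\mu\cap\mathscr H_n$, $n\ge1$, is dark with eigenvalue $n$, while the vacuum has eigenvalue zero. Apply (1) and Proposition 1. ∎

The nonlinearity can be moved entirely into the Hamiltonian.

**Theorem 2.** *For passive systems whose only coupling is the annihilation operator of one mode, asymptotic stability of the vacuum is undecidable in each of the following classes:*

1. *four modes, with a Hamiltonian of a sufficiently large fixed degree;*
2. *a sufficiently large fixed number of modes, with a Hamiltonian of degree four.*

*Proof.* By Proposition 1, it suffices to construct systems that have a dark vector exactly when $\mu\in\mathsf{Halt}$.

**First class.** Let $\chi$ be the characteristic polynomial of $G_\mu$ on the vectors with at most three photons. It has integer coefficients, because $G_\mu$ has an integer matrix in the basis of creation monomials applied to the vacuum. Add a mode $b$, take $\mathbb L=b$, and put

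$$\widetilde G=\chi(0)^2+(G_\mu-1)\chi(G_\mu)^2,\qquad\mathbb H=N+\widetilde GM\widetilde G,$$

$$M=b^\dagger a_1+a_1^\dagger a_2+a_2^\dagger a_3+b^{\dagger2}a_2^2+b^{\dagger3}a_3^3+\text{h.c.}$$

The operator $\widetilde G$ kills $\ker G_\mu$, so there is a dark vector when $\mu\in\mathsf{Halt}$.

Otherwise, $\widetilde G\ge\chi(0)^2>0$. Suppose that $\phi\in\mathscr H_n$ is dark, and put $\phi'=\widetilde G\phi$. Since $\widetilde G$ is injective and acts only on the $a_j$, the eigenvalue equation shows that $b$ is empty in $M\phi'$. The components with one, two and three photons in $b$ give

$$a_1\phi'=a_2^2\phi'=a_3^3\phi'=0.$$

Hence $n\le3$. On these sectors $\widetilde G$ is a scalar, so $\phi$ is an eigenvector of $M$ with $b$ and $a_1$ empty. The component of $M\phi$ with a photon in $a_1$ gives $a_2\phi=0$. The component with a photon in $a_2$ then gives $a_3\phi=0$. This contradicts $n\ge1$.

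**Second class.** Here we use Diophantine equations, as in [9]–[11]. By the Davis–Putnam–Robinson–Matiyasevich theorem [21], every recursively enumerable set is the set of parameters for which some fixed integer polynomial has a zero in nonnegative integers.

Introduce unknowns for products, and one for the constant $1$. Membership in $\mathsf{Halt}$ becomes solvability in $x_1,\dots,x_r\in\mathbb Z_{\ge0}$ of a system

$$x_1=1,\qquad\sum_{i=1}^r\sum_{j=0}^rq_{kij}x_ix_j=0\quad\text{for all }k,\tag{14}$$

where $x_0$ stands for $1$. Its size is fixed, and its integer coefficients are computable from $\mu$.

Take *data modes* $a_1,\dots,a_r,c_0,\dots,c_r$, and put $N_c=\sum_jc_j^\dagger c_j$. For $1\le i\le r$, $0\le j\le r$ and all $k$, consider the operators

$$N_cc_j,\qquad\sum_{i,j}q_{kij}N_ic_j,\tag{15}$$

$$(1-N_c)a_i,\qquad c_i-N_ic_0,\qquad(1-N_1)c_0.\tag{16}$$

Suppose that they all kill a vector $\phi$ with $n\ge1$ photons. Every data mode is then empty in $(N_c-1)\phi$, so $N_c\phi=\phi$. Thus $\phi=\sum_jc_j^\dagger\phi_j$, where the $\phi_j$ involve only the $a_i$.

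The remaining conditions say that $\phi_i=N_i\phi_0$ and that $\phi_0$ is supported on the Fock states solving (14). These conditions are also sufficient. A nonzero common null vector with $n\ge1$ therefore exists exactly when $\mu\in\mathsf{Halt}$.

Now add a chain of modes $b_0,b_1,\dots$, with $\mathbb L=b_0$. The chain ends with one *sink* $\beta$ for each operator $C_\beta$ in (15), followed by one for each operator in (16). It begins with *front modes*: one mode $f_{\beta\nu}$ for each sink $\beta$ and each mode $\nu$ that is a sink or a data mode. Define

$$\mathbb H=N+\Big(\sum_lb_l^\dagger b_{l+1}+\sum_\beta\beta^\dagger C_\beta+\sum_{\beta,\nu}f_{\beta\nu}^{\dagger2}\,\beta\nu+\text{h.c.}\Big).$$

This Hamiltonian is quartic and conserves $N$. A common null vector of (15)–(16) with $n\ge1$ and the chain empty is dark.

Conversely, let $\phi\in\mathscr H_n$ be dark, with $n\ge2$. Suppose that $b_0,\dots,b_l$ are empty and that $b_l=f_{\beta\nu}$ is a front mode. The components of $\mathbb H\phi$ with one and two photons in $b_l$ give $b_{l+1}\phi=0$ and $\beta\nu\phi=0$.

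By induction, all front modes are empty in $\phi$, and all modes are empty in $\beta\phi$ for each sink $\beta$. Since $n-1\ge1$, this forces $\beta\phi=0$. The component of $\mathbb H\phi$ with a photon in $\beta$ now gives $C_\beta\phi=0$. Hence $\mu\in\mathsf{Halt}$.

It remains to exclude $n=1$. On one-photon vectors, the operators (15) vanish, and those in (16) act as $a_i,c_i,c_0$. Thus $\mathbb H-N$ is the adjacency matrix of the chain, with one leaf attached to each sink from (16).

Let an eigenvector of this matrix, with eigenvalue $\lambda$, vanish at $b_0$. It then vanishes along the part of the chain without leaves. If $\lambda\ne0$, vanishing at a sink implies vanishing at its leaf, so the zeros propagate to the end. If $\lambda=0$, the equations at the leaves make their sinks vanish, and the equations at those sinks make the leaves vanish. In both cases the vector is zero. ∎

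**Corollary 1.** *For three-mode passive systems, and for each class in Theorem 2, the following hold.*

1. *Asymptotic stability of the vacuum is $\Pi_1$-complete.*
2. *Any algorithm that accepts only asymptotically stable systems fails to accept infinitely many such systems, even if it is allowed to run forever. For three modes, it misses infinitely many systems satisfying (13).*
3. *No computable function of the system bounds the photon number of its first dark vector.*

*Proof.* Existence of a dark vector in a given $\mathscr H_n$ is the failure of a Kalman rank test for the integer matrices of $\mathbb H$ and $\mathbb L$. By Proposition 1, failure of asymptotic stability is therefore recursively enumerable. The reductions above give completeness. If part 2 failed, the complement of $\mathsf{Halt}$ would be recursively enumerable. If part 3 failed, finitely many rank tests would decide $\mathsf{Halt}$. ∎

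**Remark 1.** Part 2 applies to every sound method whose certificates are finite and mechanically checkable. Allowing other Lyapunov operators, sums of squares or invariance principles cannot make such a method complete.

**Remark 2.** The classical problem is decidable; compare [8]. Let a polynomial vector field with rational coefficients satisfy $w=\frac d{dt}|z|^2\le0$. The ideals generated by successive Lie derivatives of $w$ stabilize, and Gröbner bases detect when they do. The real zero set of the final ideal is the largest invariant subset of $\{w=0\}$. By LaSalle's principle, the origin is globally asymptotically stable exactly when this set is $\{0\}$. Tarski's procedure decides this in every dimension and degree.

**Remark 3.** Restrict Lemma 1 to integer exponents, put $X=z_1z_2$ and $Y=z_2$, and divide $\psi$ by $z_2^K$. The $D_l$ become linear differential operators with polynomial coefficients. Existence of a nonzero polynomial solution is thus undecidable for systems with one unknown function of only two variables.

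### A. Examples

The following examples locate the theorems relative to the decidable cases.

**Example 1.** Let $\mathbb H=\sum h_{jk}a_j^\dagger a_k$ and $\mathbb L=a_1$. Repeated commutation with $\mathbb H$ shows that a dark vector is killed by $\sum_k(h^m)_{1k}a_k$ for every $m\ge0$. If the first rows of the powers of $h$ span the whole space, there is no dark vector. Otherwise, there is one with a single photon. One rank test therefore decides stability. Number-conserving polynomials have even degree, so the degree four in Theorem 2 is optimal.

**Example 2.** A passive one-mode system has $L_l=a\,p_l(N)$. Its vacuum is asymptotically stable exactly when the $p_l$ have no common positive integer root, which is decidable.

For two modes, take $\mathbb H=N$ and $L_j=a_j\,p(N_1,N_2)$. The vacuum is asymptotically stable exactly when $p$ has no zero in $\mathbb Z_{\ge0}^2\setminus\{0\}$. A decision procedure for two modes would therefore solve Hilbert's tenth problem in two unknowns. We leave the two-mode case open.

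## V. CONCLUSION

For passive polynomial systems, the nonstrict Lyapunov inequality always holds with $V=N/(N+1)$. We have shown that the strict inequality, the exponential inequality, and asymptotic and exponential stability themselves are undecidable for three modes. With more modes, asymptotic stability is undecidable for two-body interactions and a single linear loss channel. The least number of modes giving undecidability in the passive class is either two or three.
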